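\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\One}{\mathbf 1}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{MirrorCP: Tunable Conditional Conformal Prediction\\ from Two Kernel Fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional conformal prediction over a reproducing kernel Hilbert space (RKHS) satisfies an exact finite-sample coverage identity. However, it solves a new optimization problem for each test point, and the identity no longer applies once the kernel or the penalty is tuned on the calibration data. We remove the per-point optimization and give a guarantee that survives tuning. Two kernel quantile regressions with opposite random linear terms produce the prediction sets of a whole test batch, and every set satisfies the exact identity. A slower branch is needed only when the unpenalized features fail an explicit leverage check. With $n$ calibration and $n$ test points, the realized coverage under every weight in the RKHS unit ball agrees with a quantity computed from the fits up to $O(\sqrt{\log n/n})$. This holds simultaneously for all Gaussian bandwidths and all penalties above any inverse polynomial in $n$. The bound needs only exchangeability, and it contains no dimension, stability constant or score density. The proof shows that the signs of the fit determine which points were held out. The same argument gives a guarantee for the nonrandomized SpeedCP set tuned on its own calibration data.
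\end{abstract}

\section{Introduction}

Conformal prediction turns calibration scores $S_i=S(X_i,Y_i)$, $i\in[n]$, into a set $\hat C(X)$ that contains a new response with probability $1-\alpha$. Informative sets cannot have this coverage conditionally on $X$ under every distribution \citep{vovk,barber}. \citet{gcc} therefore control the weighted coverage error
\begin{equation}\label{eq:target}
\bE\big[f(X)\big(\One\{Y\in\hat C(X)\}-(1-\alpha)\big)\big]
\end{equation}
for all weights $f$ in a class
\[
\cF=\{f_\psi+\Phi^\top\eta:\ f_\psi\in\cF_\psi,\ \eta\in\bR^d\},
\]
where $\cF_\psi$ is the RKHS of a kernel $\psi$ and $\Phi$ is a feature map. They fit a quantile regression with penalty $\frac\lambda2\|g_\psi\|_\psi^2$ to the calibration points and the test point. For their randomized set, \eqref{eq:target} equals $-\lambda\bE\langle\hat g_\psi,f_\psi\rangle_\psi$. In particular, it vanishes on the span of $\Phi$.

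Two obstacles separate this method from routine use. The first is cost: the fit depends on the test point, so each prediction needs its own optimization. SpeedCP \citep{speedcp} replaces repeated refitting by a solution path in the imputed test score. It still traces one path per test point, and its estimate of the number of breakpoints is heuristic.

The second obstacle is tuning. The size of the sets depends strongly on $\lambda$ and on the kernel bandwidth $\gamma$, and the theory requires these to be chosen independently of the calibration scores. The experiments of \citet{speedcp} choose them on the calibration set and find little effect on coverage, but no finite-sample guarantee covers this practice. The usual remedy is a concentration inequality followed by a union bound. This is not available for general methods that refit with the test point, because their coverage need not concentrate \citep{bian}. Bounds based on stability or on the dimension of $\cF$ deteriorate at small penalties and narrow kernels, and a search along the solution path visits both.

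The objective of this paper is to remove both obstacles with one construction. A randomized conformal cutoff is obtained by fixing the dual variable of the test point at a random value. We fix the dual variables of all test points in the same fit, and we attach random signs so that their effects on one another cancel in expectation. Sharing the fit saves the computation. It also creates a combinatorial structure that forces coverage to concentrate, however rich $\cF$ is.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{Algorithm:} MirrorCP computes the sets of $m$ test points from two quantile regressions (Proposition~\ref{prop:two}). Each set satisfies the exact coverage identity, whatever the distribution of the other test covariates (Theorem~\ref{thm:exact}).
\item \emph{Theory:} Realized coverage concentrates at rate $\sqrt{\log n/m}$, uniformly over the penalty, the bandwidth and the RKHS unit ball (Theorem~\ref{thm:uniform}). Any rule may therefore be used to tune on the calibration data. For the nonrandomized SpeedCP set we prove a one-sided version, with an additional term equal to the fraction of points in the elbow (Theorem~\ref{thm:speedcp}).
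\item \emph{Efficiency:} Sharing the fit multiplies the variance term in the usual error bound by $1+m/n$. Batches of size $n$ retain minimax rates (Theorem~\ref{thm:size}).
\end{itemize}

\paragraph{Related Literature.}
Randomizing a threshold on the dual variable is due to \citet{gcc}. For $m=1$ our set is theirs, up to a small ridge on the dual. The paths of SpeedCP build on \citet{li}; related paths can have exponentially many pieces \citep{gjm}. A single unmodified quantile regression gives approximate conditional coverage, with error bounds that grow with the dimension of the fitted class \citep{jung,areces,duchi,kandinsky}. For a sharper guarantee in expectation, \citet{kandinsky} return to one fit per test point. Other analyses of penalized conditional calibration include \citet{min} and \citet{shen}. Stability assumptions yield both training-conditional coverage \citep{liangbarber} and shared fits \citep{leezhang}. For split conformal prediction, realized batch coverage is treated by \citet{gazin}, and selection on the calibration set by \citet{yang} and \citet{lzb}.

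Three ingredients of our argument have earlier sources. Random linear terms appear in resampling for quantile regression \citep{pwy} and in objective perturbation \citep{cms}. \citet{gccbias} relate the sign of a dual variable to leave-one-out coverage, which corresponds to the one-index case of our Lemma~\ref{lem:compare}. The injectivity in Proposition~\ref{prop:signs} is an instance of the outmap property of unique sink orientations, known for linear complementarity problems and strictly convex quadratic programs \citep{stickney,szabo,schurr}. We add the mirrored construction, which turns this property into a statement about exactly valid conformal sets, and a perturbed version of the property that holds across a continuum of hyperparameters.

\section{Methods}

The score function is trained on separate data and treated as fixed. Calibration points have indices $[n]$ and test points have indices $\cT=\{n+1,\dots,N\}$, where $N=n+m$. We take $\alpha\in(0,1/2]$ and write $I=[-\alpha,1-\alpha]$. All kernels satisfy $\psi(x,x)\le1$. The main example is the Gaussian kernel on a learned embedding $\hat\pi$,
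\begin{equation}\label{eq:gauss}
\psi_\gamma(x,x')=\exp\{-\gamma\|\hat\pi(x)-\hat\pi(x')\|^2\}.
\end{equation}
The case $d=0$, with no unpenalized features, is allowed. For a small $\tau\in(0,1]$ we use the loss
\[
\ell_{\alpha,\tau}(z)=\max_{v\in I}\{vz-\tau v^2/2\}.
\]
It lies between $\ell_\alpha-\tau/2$ and the pinball loss $\ell_\alpha$. Its purpose is to break ties, and one may think of $\tau=n^{-10}$.

\subsection{Algorithm: MirrorCP}

\subsubsection{Two Fits for All Test Points}

For $j\in\cT$, draw $U_j\sim\mathrm{Unif}(I)$ and a fair sign $\sigma_j$, all independently, and put $\xi_j=\sigma_jU_j$. Compute
\begin{equation}\label{eq:primal}
\hat g^\pm\in\arg\min_{g\in\cF}\ \frac1{n+1}\Big\{\sum_{i\in[n]}\ell_{\alpha,\tau}(S_i-g(X_i))\mp\sum_{j\in\cT}\xi_jg(X_j)\Big\}+\frac\lambda2\|g_\psi\|_\psi^2 .
\end{equation}
Test point $j$ reads its cutoff from the fit that matches its sign:
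\begin{equation}\label{eq:set}
\hat C_j=\{y:\ S(X_j,y)\le\hat g^{\sigma_j}(X_j)+\tau U_j\}.
\end{equation}

We work with the dual of \eqref{eq:primal}. Let $\mathbf\Psi\in\bR^{N\times N}$ and $\mathbf\Phi\in\bR^{N\times d}$ be the Gram and feature matrices of all $N$ covariates, and set
\[
A=\frac{\mathbf\Psi}{(n+1)\lambda}+\tau\,\mathrm{Id}.
\]
Given a set $F\subset[N]$ of \emph{free} indices and values $u_i\in[-1,1]$ for the other, \emph{clamped}, indices, define
\[
\QP(F,u):\quad\max_{\upsilon\in\bR^N}\ \sum_{i\in F}S_i\upsilon_i-\tfrac12\upsilon^\top A\upsilon
\quad\text{s.t.}\quad\mathbf\Phi^\top\upsilon=0,\quad\upsilon_i\in I\ (i\in F),\quad\upsilon_i=u_i\ (i\notin F).
\]
The program does not use the scores of clamped points. If it is feasible, it has a unique solution $\upsilon$. By the Karush--Kuhn--Tucker (KKT) conditions there is a multiplier $\eta$ such that the residual $r=S-A\upsilon-\mathbf\Phi\eta$ satisfies
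\begin{equation}\label{eq:kkt}
r_i(v-\upsilon_i)\le0\qquad\text{for all }v\in I,\ i\in F.
\end{equation}
The fitted function is $\hat g=\hat g_\psi+\Phi^\top\eta$, where $\hat g_\psi=\sum_{i\in[N]}\upsilon_i\psi(X_i,\cdot)/((n+1)\lambda)$. Hence $r_i=S_i-\hat g(X_i)-\tau\upsilon_i$, and
\begin{equation}\label{eq:station}
\frac1{n+1}\sum_{i\in[N]}\upsilon_if(X_i)=\lambda\langle\hat g_\psi,f_\psi\rangle_\psi\qquad\text{for all }f\in\cF.
\end{equation}
For $\QP([n],\pm\xi)$, these are the first-order conditions of \eqref{eq:primal}. We denote the two dual solutions by $\upsilon^\pm$. The set \eqref{eq:set} contains $Y_j$ exactly when $r_j\le0$ in the fit $\sigma_j$. All results below hold for every choice of multiplier.

\subsubsection{A Check for the Unpenalized Features}

If $d>0$, the two programs can be infeasible, for example when a group contains test points but no calibration point. Let $\Sigma=\sum_{i\in[n]}\Phi(X_i)\Phi(X_i)^\top$, $L_{ij}=\Phi(X_i)^\top\Sigma^{-1}\Phi(X_j)$ and $\nu=\max_{i\in[N]}L_{ii}$. We say that \emph{the check passes} if $d=0$, or if $\Sigma$ is invertible and
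\begin{equation}\label{eq:check}
\max_{i\in[n]}\Big|\sum_{j\in\cT}L_{ij}\xi_j\Big|+\nu\le\alpha .
\end{equation}
The check does not involve the scores, the kernel or $\lambda$.

When it fails, we treat the test points one at a time. Put $F_j=[n]\cup\{j\}$ and $\xi_{-j}=(\xi_l)_{l\in\cT\setminus\{j\}}$. Let $u^{(j)}=\sigma_j\xi_{-j}$ if both programs $\QP(F_j,\pm\xi_{-j})$ are feasible, and let $u^{(j)}=0$ otherwise. Then $\QP(F_j,u^{(j)})$ is always feasible. Write $\upsilon^{(j)}(s)$ for its solution when the score of point $j$ is imputed as $s$, and define
\begin{equation}\label{eq:ref}
\hat C_j^{\rm ref}=\{y:\ \upsilon_j^{(j)}(S(X_j,y))<U_j\}.
\end{equation}

\begin{proposition}\label{prop:two}
If the check passes, both programs $\QP([n],\pm\xi)$ are feasible. In that case, for every $j\in\cT$, the sets \eqref{eq:set} and \eqref{eq:ref} agree at every $y$ with $\upsilon_j^{(j)}(S(X_j,y))\ne U_j$.

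If $\nu\le\alpha/2$ and $\sum_{j\in\cT}\Phi(X_j)\Phi(X_j)^\top\preceq\kappa\Sigma$, then, given the covariates, the check fails with probability at most $2n\exp\{-\alpha^2/(8\kappa\nu)\}$.
\end{proposition}

For indicators of a partition, $1/\nu$ is the smallest calibration group size and $\kappa$ is the largest ratio of test to calibration counts. For designs with $\nu=O(d/n)$ and $\kappa=O(1)$, the check passes with high probability for $d$ up to order $\alpha^2n/\log n$.

\begin{algorithm}[h]
\caption{MirrorCP}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} calibration pairs $(X_i,S_i)_{i\in[n]}$, test covariates $(X_j)_{j\in\cT}$, and $\psi,\Phi,\lambda,\tau,\alpha$
\STATE 1. Draw $(U_j,\sigma_j)_{j\in\cT}$ and evaluate the check \eqref{eq:check}.
\STATE 2. If it passes, compute the two fits \eqref{eq:primal} and return the sets \eqref{eq:set}.
\STATE 3. Otherwise return $\hat C_j=\hat C_j^{\rm ref}$ for each $j\in\cT$.
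\end{algorithmic}
\end{algorithm}

\paragraph{Computational Complexity.}
The check costs $O(Nd^2+d^3)$. Step 2 solves two quadratic programs in $n$ variables. They have the Hessian and the box constraints of an ordinary kernel quantile regression with ridge $\tau$. Only the linear term and the right-hand side of the equality constraint change. Each test point then adds $O(N)$ kernel evaluations, and no path or search over the imputed score is needed. Test sets larger than $n$ can be divided into batches.

\subsubsection{The Signs Determine the Split}\label{sec:signs}

Fix the data, a \emph{pool} $\cP\subset[N]$ and numbers $U_i\in I$ for $i\in\cP$. Declare each index outside the pool either free or clamped at a fixed value. For $B\subset\cP$, clamp each $i\in B$ at $U_i$ and leave $\cP\setminus B$ free. If the resulting program is feasible, we call $B$ feasible and define
\begin{equation}\label{eq:margin}
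z_i(B)=\begin{cases}r_i,&i\in B,\\U_i-\upsilon_i,&i\in\cP\setminus B,\end{cases}
\qquad
s_i(B)=\begin{cases}+1,&z_i(B)>0,\\-1,&z_i(B)\le0.\end{cases}
\end{equation}
On $B$, the sign records whether a held-out point is missed. Off $B$, it compares a dual variable with its threshold.

\begin{proposition}\label{prop:signs}
For almost every $(U_i)_{i\in\cP}$, the map $B\mapsto s(B)$ is one-to-one on the feasible sets. In particular, if $d=0$ and $B$ is a uniformly random subset of $\cP$, then the $s_i(B)$ are independent fair signs.
\end{proposition}

This conclusion holds for every data set and every kernel, even when moving one point changes the whole fit. It takes the place of a stability assumption in what follows.

\subsection{Coverage Under Covariate Shift}

\begin{assumption}\label{ass:exch}
For the test index $j$ under consideration, the joint law of $(X_i,S_i)_{i\in[N]}$ is invariant under permutations of $[n]\cup\{j\}$.
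\end{assumption}

\begin{assumption}\label{ass:sym}
The kernels, the feature map and the weight functions are fixed, or are computed from the unordered covariates $X_1,\dots,X_N$.
\end{assumption}

Assumption~\ref{ass:exch} allows the other test covariates to be deterministic or drawn from another population. Assumption~\ref{ass:sym} allows an embedding fitted to the pooled covariates.

\begin{theorem}\label{thm:exact}
Let Assumptions \ref{ass:exch} and \ref{ass:sym} hold, and fix $\lambda>0$. For all $n,m\ge1$ and every $f\in\cF$ with $\max_i\bE|f(X_i)|<\infty$, Algorithm~\ref{alg} satisfies
\[
\bE\big[f(X_j)\big(\One\{Y_j\in\hat C_j\}-(1-\alpha)\big)\big]=-\lambda\,\bE\langle\hat g^{(j)}_\psi,f_\psi\rangle_\psi,
\]
where $\hat g^{(j)}$ is the fit of $\QP(F_j,u^{(j)})$ at the true score $S_j$.
\end{theorem}

Coverage is thus exactly $1-\alpha$ on every group whose indicator is in the span of $\Phi$. Suppose next that the calibration points are i.i.d.\ from $P$ and that the whole test batch is drawn independently from $dP_f=f(x)\,dP$, for a fixed density $f=\Phi^\top\eta$. Then $\bP(Y_j\in\hat C_j)=1-\alpha$ for every $j$. To see this, apply the theorem with point $j$ drawn from $P$ and the other test points drawn from $P_f$.

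The gap has the same order as for a single test point. For $d=0$, comparing $\hat g^{(j)}$ with the zero function gives
\[
\lambda\,\bE\|\hat g^{(j)}_\psi\|_\psi\le\sqrt{2\lambda\bE|S_1|}+\frac{2\sqrt m}{n+1}.
\]
This is the $O(\sqrt\lambda)$ bound of \citet{speedcp} whenever $m\le\lambda n^2$.

\subsection{Coverage After Hyperparameter Tuning}

Let the kernel range over a family $\cK$ and the penalty over $[\lambda_0,\infty)$, where $0<\lambda_0\le1$. The same $\Phi$ and the same draws $(U_j,\sigma_j)$ are used for all candidates. Let $\cN(\varepsilon)$ be a deterministic bound on the number of kernels from $\cK$ needed, on any $2n$ covariates, to approximate every Gram matrix from $\cK$ entrywise within $\varepsilon$. Let $\cW$ be a list, of fixed finite length, of functions with values in $[-1,1]$ that includes the constant $1$. For $\delta\in(0,1)$, put
\begin{equation}\label{eq:H}
\varepsilon=\frac{\tau\lambda_0}{100n^3},\qquad H=\log\frac{\cN(\varepsilon)|\cW|}{\varepsilon\delta}.
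\end{equation}

For the kernels \eqref{eq:gauss}, each Gram entry is monotone in $\gamma$ and the sum of the entries lies in $[0,4n^2]$. Cutting this range into intervals of length $\varepsilon$ shows that $\cN(\varepsilon)\le5n^2/\varepsilon$. Allowing \emph{every} $\gamma>0$ therefore gives
\[
H=O\Big(\log\frac{n|\cW|}{\tau\lambda_0\delta}\Big).
\]

Let $m_\pm$ be the number of test points with $\sigma_j=\pm1$. Define $\bar\upsilon=(m_+\upsilon^++m_-\upsilon^-)/m$, define $\bar g$ in the same way, and set
\[
\Gap(f)=\frac1{n+1}\sum_{i\in[N]}\bar\upsilon_if(X_i).
\]
This number is computed without the test responses. By \eqref{eq:station}, it equals $\lambda\langle\bar g_\psi,f_\psi\rangle_\psi$ for $f\in\cF$, and it is zero on the span of $\Phi$. Throughout, $C$ denotes an absolute constant.

\begin{theorem}\label{thm:uniform}
Let Assumption~\ref{ass:sym} hold and let $2H\le m\le n$.

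\textup{(a)} Suppose the $N$ data points are exchangeable. With probability at least $1-\delta$, either the check fails or
\[
\Big|\frac1m\sum_{j\in\cT}f(X_j)\big(\One\{Y_j\in\hat C_j\}-(1-\alpha)\big)+\Gap(f)\Big|\le C\sqrt{\frac Hm}
\]
simultaneously for all $\psi\in\cK$, all $\lambda\ge\lambda_0$, and all $f$ in $\cW$ or in the unit ball of $\cF_\psi$.

\textup{(b)} Suppose the calibration points are i.i.d.\ from $P$ and the test points are drawn independently from $dP_f=f(x)\,dP$, where $0\le f\le R$ and $m\le n/(2R^2)$. With probability at least $1-\delta$, either the check fails or
\[
\Big|\frac1m\sum_{j\in\cT}\One\{Y_j\in\hat C_j\}-(1-\alpha)+\Gap(f)\Big|\le C\sqrt{\frac Hm}
\]
simultaneously for all $\psi\in\cK$ and all $\lambda\ge\lambda_0$.
\end{theorem}

Because the bounds are simultaneous, they hold at hyperparameters chosen by cross-validation, by an information criterion, or by minimizing set size. Suppose, for instance, that $\Phi$ contains an intercept. In case (a), the average coverage probability of the tuned sets is then within $C\sqrt{H/m}+\delta+\bP(\text{check fails})$ of $1-\alpha$. Even sets built from the true conditional quantiles have realized coverage that fluctuates on the scale $m^{-1/2}$. Fitting and tuning together cost only the factor $\sqrt H$.

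The theorem also makes the coverage gap observable. The gap estimates of \citet{gcc} and \citet{speedcp} are proved for a fixed $\lambda$, under moment and population strong convexity conditions. None of these conditions is needed here.

We next consider SpeedCP itself, with the unsmoothed loss and one test point at a time. Let $\hat g_s$ be its fit with the imputed pair $(x,s)$. Its nonrandomized set, computed with a numerical tolerance $\iota\in(0,1]$, is
\[
\hat C^*_\iota(x)=\{y:\ S(x,y)\le\hat g_{S(x,y)}(x)+\iota\}.
\]
Let $\hat g$ and $\upsilon$ be primal and dual solutions of the same problem with the test term deleted. Let $E=\{i\in[n]:|S_i-\hat g(X_i)|\le\iota\}$ be the elbow set at this tolerance.

\begin{theorem}\label{thm:speedcp}
Let the calibration data $\mathcal D$ and the test point be i.i.d., and let $\cK$, $\Phi$ and $\cW$ be fixed. Choose $\psi\in\cK$ and $\lambda\ge\lambda_0$ as any function of $\mathcal D$. Define $H$ by \eqref{eq:H} with $\alpha\iota$ in place of $\tau$. With probability at least $1-\delta$, every nonnegative $f\in\cW$ satisfies
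\[
\bE\big[f(X)\big(\One\{Y\in\hat C^*_\iota(X)\}-(1-\alpha)\big)\mid\mathcal D\big]\ge-\frac1n\sum_{i\in[n]}\upsilon_if(X_i)-\frac{|E|}n-C\sqrt{\frac Hn}.
\]
\end{theorem}

With an intercept, the tuned set therefore has training-conditional coverage at least $1-\alpha-|E|/n-C\sqrt{H/n}$. The elbow term is observed. \citet{speedcp} report average elbow sizes of about $11$ or fewer at sample sizes up to $5000$.

\subsection{Prediction Set Size}

It remains to check that the random linear term does not spoil the cutoffs.

\begin{assumption}\label{ass:size}
The calibration points are i.i.d.\ and independent of the test covariates, and $\psi$ and $\Phi$ are fixed. The conditional $(1-\alpha)$-quantile $g^\star$ of the score belongs to $\cF$. Given $X$, the variable $S-g^\star(X)$ has a density that is at least $b>0$ on $[-r_0,r_0]$.
\end{assumption}

Put $\|f\|_\lambda^2=\bE f(X_1)^2+(\lambda/b)\|f_\psi\|_\psi^2$. Let $D=\sup_x\sup\{f(x)^2:f\in\cF,\ \|f\|_\lambda\le1\}$ be the maximal effective dimension.

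\begin{theorem}\label{thm:size}
Let Assumption~\ref{ass:size} hold. For a sufficiently large absolute constant $C$, set
\[
\rho^2=C\Big\{\Big(1+\frac mn\Big)\frac{D\log(e/\delta)}{b^2n}+\frac{\lambda\|g^\star_\psi\|_\psi^2+\tau}{b}\Big\},
\]
and suppose that $\rho\sqrt D\le r_0$. With probability at least $1-\delta$, all minimizers in \eqref{eq:primal} satisfy $\|\hat g^\pm-g^\star\|_\lambda\le\rho$. On this event, the cutoffs $q_j$ in \eqref{eq:set} satisfy
\[
\frac1m\sum_{j\in\cT}(q_j-g^\star(X_j))^2\le4\Gamma\rho^2+2\tau^2,\qquad\Gamma=\sup_{\|f\|_\lambda\le1}\frac1m\sum_{j\in\cT}f(X_j)^2 .
\]
If the test covariates are i.i.d.\ from the calibration law, then $\bE\Gamma\le1+D/\sqrt m$.
\end{theorem}

\section{Examples}

\paragraph{Latent Topics.}
Take the kernel \eqref{eq:gauss}, and let $\Phi$ hold the indicators of $K$ estimated topics, as in \citet{speedcp}. Let $m=n$, and suppose each topic contains a fixed fraction of the calibration points. Then the check fails with probability $e^{-\Omega(n)}$. With fixed hyperparameters, every estimated topic has coverage exactly $1-\alpha$. With any data-driven $\gamma>0$ and $\lambda\ge n^{-10}$, and with $\tau=n^{-10}$, the realized coverage of every topic is $1-\alpha\pm O(\sqrt{\log n/n})$ with high probability.

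\paragraph{Supervised Embeddings.}
Let $\cK=\{\psi_\theta\}$, where $\theta$ lies in the unit ball of $\bR^q$ and $\theta\mapsto\psi_\theta$ is $L$-Lipschitz in the supremum norm. Then $\log\cN(\varepsilon)\le q\log(1+2L/\varepsilon)$. An embedding can therefore be trained on the calibration responses. The error is of order $\sqrt{q/m}$ up to logarithms, and the guarantee covers the unit ball of the learned RKHS.

\paragraph{Sobolev Kernels.}
Let $d=0$, and let $\cF_\psi$ be the Sobolev space of order $\beta>K/2$ on $[0,1]^K$. Suppose the covariate density is bounded below. The Gagliardo--Nirenberg inequality gives $D=O(\lambda^{-K/(2\beta)})$. With $m=n$ and $\lambda\asymp n^{-2\beta/(2\beta+K)}$, Theorem~\ref{thm:size} shows that the cutoffs have mean squared error $O_\bP(n^{-2\beta/(2\beta+K)})$. This is the minimax rate for estimating $g^\star$.

\section{Limitations and Future Directions}

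The results are theoretical. We report no experiments and have not optimized constants.

(1) MirrorCP needs the test covariates in batches, and each set depends on the random draws of its batch. For small $\alpha$, the variance of $\xi_j$ exceeds the variance $\alpha(1-\alpha)$ of a calibration gradient, so batches smaller than $n$ may be preferable in practice. (2) After tuning on the responses, coverage is guaranteed up to $C\sqrt{H/m}$ rather than exactly. We do not know whether the logarithms in $H$ are necessary. (3) Theorem~\ref{thm:speedcp} concerns the nonrandomized set. We leave open whether the randomized one-point method concentrates without an elbow or stability term. Our argument relies on the test points sharing a fit.

\appendix

\section{Notation and Standard Tools}

An unmarked $\|\cdot\|$ is a Euclidean or Hilbert norm for vectors and the operator norm for matrices. For a vector, $O(a)$ means that its norm is at most $Ca$. As usual, we assume that suprema over $\cK$ and choices of nets are measurable.

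\begin{lemma}\label{lem:hilbert}
Let $Z_1,\dots,Z_k$ be mean-zero random vectors in a Hilbert space with $\|Z_i\|\le a$. Suppose they are independent, or are sampled without replacement from a finite population. Then $\bP(\|\sum_iZ_i\|>3a\sqrt{kt})\le e^{-t}$ for all $t\ge1$.
\end{lemma}

\begin{proof}
In the independent case, $\bE\|\sum_iZ_i\|\le a\sqrt k$, and changing one vector changes the norm by at most $2a$. The bounded differences inequality \citep{blm} gives
\[
\bE e^{\theta\|\sum_iZ_i\|}\le\exp(\theta a\sqrt k+\theta^2ka^2/2)\qquad(\theta>0).
\]
The expectation of a continuous convex function of the sum is no larger without replacement than with replacement. This is Theorem 4 of \citet{hoeffding}, whose proof applies unchanged to vectors. Markov's inequality and $1+\sqrt{2t}\le3\sqrt t$ finish the proof.
\end{proof}

\section{Computational Details for MirrorCP}

\subsection{Comparing Two Programs}

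The following inequality compares programs that differ both in the clamped set and in the matrix.

\begin{lemma}\label{lem:compare}
In the setting of Section~\ref{sec:signs}, let $B,B'\subset\cP$ be feasible, and let $A,A'$ be positive semidefinite. Let $(\upsilon,\eta)$ and $(\upsilon',\eta')$ be KKT pairs for $(B,A)$ and $(B',A')$, with residuals $r,r'$ and with $z,z'$ as in \eqref{eq:margin}. Put $\Delta=\upsilon-\upsilon'$, and let $F_0$ be the set of indices that are free in both programs. Then
\begin{equation}\label{eq:compare}
\sum_{i\in B\triangle B'}z_iz_i'+\sum_{i\in F_0}|r_i||\Delta_i|\ \le\ -\Delta^\top A\Delta+\sqrt N\,\|A-A'\|\,\|\Delta\|.
\end{equation}
\end{lemma}

\begin{proof}
Since $\mathbf\Phi^\top\Delta=0$,
\[
(r-r')^\top\Delta=-\Delta^\top A\Delta-\Delta^\top(A-A')\upsilon'.
\]
As $\|\upsilon'\|\le\sqrt N$, this is at most the right side of \eqref{eq:compare}. We now bound each term $(r_i-r_i')\Delta_i$ from below.
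\begin{itemize}
\item If $i$ is clamped in both programs, then $\Delta_i=0$.
\item If $i\in F_0$, then \eqref{eq:kkt} gives $r_i\Delta_i\ge0$ and $r_i'\Delta_i\le0$. The term is at least $|r_i||\Delta_i|$.
\item If $i\in B\setminus B'$, then $\Delta_i=U_i-\upsilon_i'=z_i'$. Since $U_i\in I$, \eqref{eq:kkt} gives $r_i'\Delta_i\le0$. The term is at least $r_i\Delta_i=z_iz_i'$.
\end{itemize}
The case $i\in B'\setminus B$ is symmetric to the last one.
\end{proof}

\subsection{Proof of Proposition \ref{prop:two}}

If $d=0$, all programs are feasible. Otherwise suppose that \eqref{eq:check} holds. The values $\upsilon_i=\mp\sum_jL_{ij}\xi_j$, $i\in[n]$, lie in $[-\alpha,\alpha]\subset I$, and they satisfy
\[
\sum_{i\in[n]}\upsilon_i\Phi(X_i)=\mp\sum_{j\in\cT}\xi_j\Phi(X_j).
\]
So $\QP([n],\pm\xi)$ is feasible. Omitting one index $j$ from the sums changes each $\upsilon_i$ by at most $|L_{ij}|\le\nu$. Together with $\upsilon_j=0$, this gives feasible points of both programs $\QP(F_j,\pm\xi_{-j})$. Hence $u^{(j)}=\sigma_j\xi_{-j}$.

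In the fit $\sigma_j$, index $j$ is clamped at $\sigma_j\xi_j=U_j$, and the other test indices are clamped at $u^{(j)}$. Apply Lemma~\ref{lem:compare} with $\cP=B=\{j\}$, $B'=\emptyset$, $A'=A$ and $S_j=s$. Writing $q_j$ for the cutoff in \eqref{eq:set}, we obtain
\[
(s-q_j)\big(U_j-\upsilon_j^{(j)}(s)\big)\le-\tau\big(U_j-\upsilon_j^{(j)}(s)\big)^2.
\]
Thus $\upsilon_j^{(j)}(s)<U_j$ implies $s<q_j$, and $\upsilon_j^{(j)}(s)>U_j$ implies $s>q_j$.

Finally, the $\xi_j$ are independent, have mean zero and are bounded by $1$, and $\sum_{j\in\cT}L_{ij}^2\le\kappa L_{ii}\le\kappa\nu$. Hoeffding's inequality gives $\bP(|\sum_jL_{ij}\xi_j|>\alpha/2)\le2e^{-\alpha^2/(8\kappa\nu)}$. A union bound over $i\in[n]$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:signs}}

The program for $B$ does not involve $U_i$ when $i\in\cP\setminus B$. By Fubini's theorem, for almost every $U$ we have $\upsilon_i(B)\ne U_i$ for all feasible $B$ and all $i\in\cP\setminus B$. Distinct feasible sets $B,B'$ then have $\Delta\ne0$. Lemma~\ref{lem:compare} with $A'=A$ gives
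\begin{equation}\label{eq:strict}
\sum_{i\in B\triangle B'}z_i(B)z_i(B')<0,
\end{equation}
so $s(B)\ne s(B')$. If $d=0$, all $2^{|\cP|}$ subsets are feasible, and the map is a bijection onto $\{\pm1\}^{\cP}$. \qed

\section{Theoretical Proof}

\subsection{Proof of Theorem \ref{thm:exact}}

Let $\upsilon=\upsilon^{(j)}(S_j)$. This vector does not involve $U_j$, so $\upsilon_j\ne U_j$ almost surely. By Proposition~\ref{prop:two}, in both branches of the algorithm,
\[
\One\{Y_j\in\hat C_j\}=\One\{\upsilon_j<U_j\}\quad\text{almost surely}.
\]
Integrating over $U_j$ turns the right side into $1-\alpha-\upsilon_j$. The weighted coverage error is therefore $-\bE[f(X_j)\upsilon_j]$.

Permuting the points in $F_j$ leaves $u^{(j)}$ unchanged. Since the solution is unique, its coordinates are permuted in the same way. By Assumptions \ref{ass:exch} and \ref{ass:sym},
\[
\bE[f(X_j)\upsilon_j]=\frac1{n+1}\,\bE\sum_{i\in F_j}f(X_i)\upsilon_i .
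\]
For $l\in\cT\setminus\{j\}$, the product $f(X_l)\upsilon_l=f(X_l)u_l^{(j)}$ equals $\sigma_j$ times a variable independent of $\sigma_j$. It has mean zero. The sum may thus be extended to $[N]$, and \eqref{eq:station} gives the result. \qed

\subsection{Proof of Theorem \ref{thm:uniform}}

We first turn near-injectivity of the sign map into concentration. Then we prove near-injectivity on a small neighborhood of one matrix. Finally, we cover the hyperparameters by such neighborhoods.

For $B\subset\cP$, let $\omega_i=1$ on $B$ and $\omega_i=-1$ on $\cP\setminus B$. Given signs $s_i$, put
\[
e_i=\frac{1-\omega_is_i}2-(1-\alpha).
\]
For the signs in \eqref{eq:margin}, this reads
\[
e_i=\One\{r_i\le0\}-(1-\alpha)\ \text{ on }B,\qquad e_i=\One\{\upsilon_i<U_i\}-(1-\alpha)\ \text{ on }\cP\setminus B.
\]

\begin{lemma}\label{lem:count}
Let $|\cP|=2k$, let $w_i$, $i\in\cP$, be vectors of norm at most $1$ in a Hilbert space, and let $u\ge1$. Let $\mathcal B$ be a family of $k$-subsets of $\cP$, each assigned a sign vector. Suppose that no sign vector is assigned more than $M$ times, and that every $B\in\mathcal B$ satisfies
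\begin{equation}\label{eq:bad}
\Big\|\sum_{i\in B}e_iw_i-\sum_{i\in\cP\setminus B}e_iw_i\Big\|>3\sqrt{2ku}.
\end{equation}
Then $|\mathcal B|\le(M+1)(2k+1)e^{-u}\binom{2k}k$.
\end{lemma}

\begin{proof}
The vector in \eqref{eq:bad} equals $(\alpha-\frac12)\sum_i\omega_iw_i-\frac12\sum_is_iw_i$. So one of these two sums has norm greater than $3\sqrt{2ku}$. By Lemma~\ref{lem:hilbert}, at most $4^ke^{-u}$ sign vectors give such a sum. Each of them occurs at most once as $\omega$ and at most $M$ times as $s$. Finally, $4^k\le(2k+1)\binom{2k}k$.
\end{proof}

\begin{proposition}\label{prop:cell}
Let $T_0\subset[n]$ have size $n_0\ge m$, and suppose that the law of the data is invariant under permutations of $T_0\cup\cT$. Let $A_0$ be the matrix $A$ of a kernel and a penalty that are chosen from the unordered covariates. Let $w_i=w(X_i)$ be Hilbert space vectors of norm at most $1$, with $w$ also chosen from the unordered covariates. Put
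\[
\mathcal A=\{A\succeq\tau\,\mathrm{Id}:\ \|A-A_0\|\le\tau/(4N^{5/2})\},\qquad Q=\{j\in\cT:\sigma_j=1\},
\]
and let $\log(N+1)\le t\le m$. With probability at least $1-5e^{-t}$, either $\QP([n],\xi)$ is infeasible, or every $A\in\mathcal A$ and every KKT pair for it satisfy
\[
\Big\|\sum_{j\in Q}\big(\One\{r_j\le0\}-(1-\alpha)\big)w_j+\frac{|Q|}{n_0}\sum_{i\in T_0}\upsilon_iw_i\Big\|\le C\sqrt{mt}.
\]
\end{proposition}

\begin{proof}
Condition on $\sigma$, and assume that $k=|Q|\ge1$. For the analysis only, draw independent $U_i\sim\mathrm{Unif}(I)$ for $i\in[n]$, and an independent uniformly random $k$-subset $T\subset T_0$. Use the pool $\cP=Q\cup T$. Outside the pool, calibration indices are free and test indices are clamped at $-U_j$. The actual program corresponds to $B=Q$. Feasibility of a set $B$ does not depend on the matrix. Write $\upsilon(B,A)$ for the solution, and put
\[
h=\frac1{2N^2},\qquad J=\Big\lfloor\frac t{\log N}\Big\rfloor.
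\]

\emph{Step 1: equal signs force close solutions.}
For $A,A'\in\mathcal A$, we have $\sqrt N\|A-A'\|\le\tau h$. So \eqref{eq:compare} gives
\[
\sum_{i\in B\triangle B'}z_iz_i'\le-\tau\|\Delta\|(\|\Delta\|-h).
\]
If $B=B'$, or if the two sign vectors are equal, the left side is nonnegative. In either case,
\begin{equation}\label{eq:close}
\|\upsilon(B,A)-\upsilon(B',A')\|\le h.
\end{equation}

\emph{Step 2: near-ties are rare.}
Call a feasible $k$-subset $B$ \emph{tame} if at most $J$ indices $i\in\cP\setminus B$ satisfy $|U_i-\upsilon_i(B,A_0)|\le2h$. The variables $U_i$, $i\in T$, are independent of the program for $Q$. Since $2k\le N$, the probability that $Q$ is feasible but not tame is at most
\[
(4hk)^{J+1}\le N^{-(J+1)}\le e^{-t}.
\]

\emph{Step 3: the sign map is nearly injective.}
Fix the data, $T$ and all the $U_i$. Let $\mathcal B$ consist of the tame sets for which some $A\in\mathcal A$ and some multiplier satisfy \eqref{eq:bad} with $u=4t$. Assign to each such set the sign vector of one such choice.

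Suppose $B,B'\in\mathcal B$ receive the same sign vector, with matrices $A,A'$. For $i\in B\setminus B'$ we have $\upsilon_i(B,A)=U_i$. Two applications of \eqref{eq:close} give
\[
|U_i-\upsilon_i(B',A_0)|\le|\upsilon_i(B,A)-\upsilon_i(B',A')|+|\upsilon_i(B',A')-\upsilon_i(B',A_0)|\le2h.
\]
Because $B'$ is tame, $|B'\setminus B|=|B\setminus B'|\le J$. Hence each sign vector is assigned at most $(k+1)^{2J}\le N^{2J}\le e^{2t}$ times. By Lemma~\ref{lem:count} and $2k+1\le e^t$, the family $\mathcal B$ contains at most a fraction $2e^{-t}$ of the $k$-subsets of $\cP$.

Given $T$, the joint law of all the triples $(X_i,S_i,U_i)$ is invariant under permutations of $\cP$. The definition of $\mathcal B$ is equivariant under these permutations. So $\bP(B\in\mathcal B\mid T)$ is the same for every $k$-subset $B$, and $\bP(Q\in\mathcal B)\le2e^{-t}$. Outside the exceptional events of Steps 2 and 3, if $Q$ is feasible, then all $A\in\mathcal A$ satisfy
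\begin{equation}\label{eq:twins}
\sum_{j\in Q}e_jw_j=\sum_{i\in T}e_iw_i+O(\sqrt{kt}).
\end{equation}

\emph{Step 4: the calibration side.}
Let $\upsilon^0=\upsilon(Q,A_0)$ and $e_i^0=\One\{\upsilon_i^0<U_i\}-(1-\alpha)$. By \eqref{eq:close} and tameness, $e_i\ne e_i^0$ for at most $J\le2t\le2\sqrt{mt}$ indices $i\in T$.

Given everything except $(U_i)_{i\in T}$, the variables $e_i^0+\upsilon_i^0$ are independent, have mean zero and are bounded by $1$. Given the data and the test draws, $T$ is a sample without replacement from $T_0$. Two applications of Lemma~\ref{lem:hilbert} show that, except with probability $2e^{-t}$,
\[
\sum_{i\in T}e_i^0w_i=-\sum_{i\in T}\upsilon_i^0w_i+O(\sqrt{kt})=-\frac k{n_0}\sum_{i\in T_0}\upsilon_i^0w_i+O(\sqrt{kt}).
\]
By \eqref{eq:close}, replacing $\upsilon^0$ by $\upsilon(Q,A)$ changes the last expression by at most $kh\le1$. Combining this with \eqref{eq:twins} proves the claim.
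\end{proof}

Since $-\sigma$ has the same law as $\sigma$, the proposition also holds for the second fit.

\paragraph{The Net.}
From the unordered covariates, choose at most $\cN(\varepsilon)$ kernels that form an entrywise $\varepsilon$-net. Cover the range of $1/\lambda$ by a grid of $\lceil1/\varepsilon\rceil$ points with spacing $\varepsilon/\lambda_0$. This gives at most $2\cN(\varepsilon)/\varepsilon$ centers. Every pair $(\psi,\lambda)$ has a center, with kernel $\psi_0$ and matrix $A_0$, such that
\begin{equation}\label{eq:net}
\|A-A_0\|\le\frac N{n+1}\cdot\frac{2\varepsilon}{\lambda_0}\le\frac\tau{25n^3}\le\frac\tau{4N^{5/2}}.
\end{equation}
Take $t=2H$, which lies in $[\log(N+1),m]$. For each center we use at most $2|\cW|$ choices of $w$, and each choice excludes events of total probability at most $20e^{-t}$. Since $e^{-H}\le\varepsilon\le1/100$, the total excluded probability is at most $80\delta e^{-H}\le\delta$.

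\paragraph{Part (a).}
Suppose the check passes, so that $e_j=\One\{Y_j\in\hat C_j\}-(1-\alpha)$ in the fit $\sigma_j$. Apply Proposition~\ref{prop:cell} to both fits with $T_0=[n]$, and add the results:
\[
\frac1m\sum_{j\in\cT}e_jw_j+\frac1n\sum_{i\in[n]}\bar\upsilon_iw_i=O(\sqrt{t/m}).
\]
The test coordinates of $\bar\upsilon$ are $\xi_j(m_+-m_-)/m$. By Lemma~\ref{lem:hilbert}, $\|\sum_j\xi_jw_j\|\le3\sqrt{mt}$ except with probability $e^{-t}$. Replacing $1/n$ by $1/(n+1)$ costs at most $1/(n+1)$. Since $m\le n$, it follows that
\begin{equation}\label{eq:vector}
\frac1m\sum_{j\in\cT}e_jw_j+\frac1{n+1}\sum_{i\in[N]}\bar\upsilon_iw_i=O(\sqrt{t/m}).
\end{equation}
Taking $w=f$ proves the claim for $f\in\cW$.

For the unit ball, take $w_i=\psi_0(X_i,\cdot)$. Write the left side of \eqref{eq:vector} as $\sum_ia_iw_i$, where $\|a\|_1\le3$. Then
\[
a^\top\mathbf\Psi a\le a^\top\mathbf\Psi_0a+9\varepsilon\le Ct/m.
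\]
The supremum of $|\sum_ia_if(X_i)|$ over the unit ball of $\cF_\psi$ equals $(a^\top\mathbf\Psi a)^{1/2}$, which proves (a).

\paragraph{Part (b).}
For the analysis only, place each $i\in[n]$ in $T_0$ independently with probability $f(X_i)/R$. Given $T_0$, the points in $T_0\cup\cT$ are i.i.d.\ from $P_f$ and independent of the others. The size $n_0$ is binomial with mean $n/R$. Let $\bar\upsilon^0$ denote $\bar\upsilon$ at a center; it does not involve the draws that define $T_0$. By Hoeffding's inequality, except with probability $4e^{-t}$,
\[
\Big|n_0-\frac nR\Big|\le\sqrt{nt/2},\qquad
\Big|\sum_{i\in T_0}\bar\upsilon_i^0-\frac1R\sum_{i\in[n]}f(X_i)\bar\upsilon_i^0\Big|\le\sqrt{nt/2}.
\]
We have $R\ge1$ and $t\le m\le n/(2R^2)$. Hence $n_0\ge n/(2R)\ge m$, and
\[
\Big|\frac1{n_0}\sum_{i\in T_0}\bar\upsilon_i^0-\frac1n\sum_{i\in[n]}f(X_i)\bar\upsilon_i^0\Big|\le2R\sqrt{\frac t{2n}}\le\sqrt{\frac tm}.
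\]
By \eqref{eq:close}, moving from the center to any matrix in its neighborhood adds at most $(1+R)h$. Now apply Proposition~\ref{prop:cell} to both fits, conditionally on $T_0$ and with $w=1$. This yields
\[
\frac1m\sum_{j\in\cT}e_j+\frac1n\sum_{i\in[n]}f(X_i)\bar\upsilon_i=O(\sqrt{t/m}).
\]
Except with probability $e^{-t}$, the second term differs from $\Gap(f)$ by at most $R(1+3\sqrt{mt})/(n+1)$. This is $O(\sqrt{t/m})$ because $Rm\le n$. \qed

\subsection{Proof of Theorem \ref{thm:speedcp}}

Draw $n$ further i.i.d.\ points, and condition on the unordered collection of all $N=2n$ points. The set $B$ of new points is then a uniformly random $n$-subset of the pool $\cP=[N]$. Deleting a point is the same as clamping it at zero. Thus the fit on $\mathcal D$ is the program for $B$, and the fit on $\mathcal D$ together with point $j$ is the program for $B\setminus\{j\}$. Both have zero clamps and the matrix $A=\mathbf\Psi/((n+1)\lambda)$.

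Use the net above with $\alpha\iota$ in place of $\tau$ in the definition of $\varepsilon$. For a center $(\psi_0,\lambda')$, let
\[
A'=\frac{\mathbf\Psi_0}{(n+1)\lambda'}+\frac{\alpha\iota}{25n}\mathrm{Id}.
\]
For every $B\subset\cP$, let $\upsilon'(B)$ be the unique solution with matrix $A'$ and zero clamps. As in \eqref{eq:net}, the pairs $(\psi,\lambda)$ assigned to this center satisfy $\|A-A'\|\le\alpha\iota/(8n)$. Apply Lemma~\ref{lem:compare} with $B'=B$ and $\|\Delta\|\le\sqrt N$. For any KKT pair of $(B,A)$ and any free index $i$, it gives $|r_i||\Delta_i|\le\alpha\iota/4$. Hence
\begin{equation}\label{eq:robust}
|r_i|>\iota\quad\Longrightarrow\quad|\upsilon_i-\upsilon_i'(B)|\le\alpha/4.
\end{equation}

We now perturb the center so that Proposition~\ref{prop:signs} applies. Drop the constraint $\mathbf\Phi^\top\upsilon=0$, and use the matrix $A'+M\mathbf\Phi\mathbf\Phi^\top$. As $M\to\infty$, every limit point of the solutions satisfies the constraint and is optimal for the constrained program. The solutions therefore converge to $\upsilon'(B)$. For fixed $M$, they are continuous in the clamped values. Since there are finitely many $B$, we can choose $M$ and a vector $U\in[-\alpha/4,\alpha/4]^N$ outside the null set of Proposition~\ref{prop:signs} such that the perturbed solutions satisfy
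\[
\|\tilde\upsilon(B)-\upsilon'(B)\|_\infty\le\alpha/4\qquad\text{for all }B\subset\cP.
\]
Let $\tilde e_i$ be the quantities $e_i$ of the perturbed program. Its sign map is injective. Apply Lemma~\ref{lem:count} with multiplicity one and $u=4H$, and take a union bound. With probability at least $1-\delta/2$, all centers and all $f\in\cW$ satisfy
\begin{equation}\label{eq:ghost}
\sum_{j\in B}f(X_j)\tilde e_j\ge\sum_{i\notin B}f(X_i)\tilde e_i-C\sqrt{nH}.
\end{equation}

Suppose that $Y_j\notin\hat C^*_\iota(X_j)$ for some $j\in B$. Then $r_j>\iota$ in the program for $B\setminus\{j\}$, so $\upsilon_j=1-\alpha$ there. By \eqref{eq:robust},
\[
\tilde\upsilon_j(B\setminus\{j\})\ge1-3\alpha/2>U_j.
\]
By \eqref{eq:strict}, the perturbed residual of $j$ in the program for $B$ is then positive. Consequently,
\[
\One\{Y_j\in\hat C^*_\iota(X_j)\}-(1-\alpha)\ge\tilde e_j\qquad(j\in B).
\]

For $i\notin B$, consider the residual $r_i$ and the dual variable $\upsilon_i$ of the fit on $\mathcal D$.
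\begin{itemize}
\item If $r_i<-\iota$, then $\upsilon_i=-\alpha$ and $\tilde\upsilon_i(B)\le-\alpha/2<U_i$. So $\tilde e_i=\alpha=-\upsilon_i$.
\item If $r_i>\iota$, then $\upsilon_i=1-\alpha$. So $\tilde e_i\ge-\upsilon_i$.
\item If $i\in E$, then $\tilde e_i\ge\alpha-1\ge-\upsilon_i-1$.
\end{itemize}
Substituting these bounds into \eqref{eq:ghost} gives, for all hyperparameters and all nonnegative $f\in\cW$,
\[
\frac1n\sum_{j\in B}f(X_j)\big(\One\{Y_j\in\hat C^*_\iota(X_j)\}-(1-\alpha)\big)\ge-\frac1n\sum_{i\notin B}\upsilon_if(X_i)-\frac{|E|}n-C\sqrt{\frac Hn}.
\]
Finally, condition on $\mathcal D$ instead. The selected hyperparameters are then fixed, and the left side is an average of bounded i.i.d.\ variables. By Hoeffding's inequality, with probability at least $1-\delta/2$ it is within $C\sqrt{H/n}$ of its conditional mean for all $f\in\cW$. \qed

\subsection{Proof of Theorem \ref{thm:size}}

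We use the standard localization argument for convex objectives. Condition on the test covariates, and put
\[
\ell_f(i)=\ell_\alpha(S_i-g^\star(X_i)-f(X_i))-\ell_\alpha(S_i-g^\star(X_i)).
\]
If $\|f\|_\lambda\le\rho$, then $|f|\le\rho\sqrt D\le r_0$, and
\[
\bE[\ell_f(i)\mid X_i]=\int_0^{f(X_i)}\big\{\bP(S_i\le g^\star(X_i)+s\mid X_i)-(1-\alpha)\big\}\,ds\ge\frac b2f(X_i)^2.
\]
Define
\[
Z=\sup_{\|f\|_\lambda\le\rho}\Big\{\Big|\sum_{i\in[n]}(\ell_f(i)-\bE\ell_f(i))\Big|+\Big|\sum_{j\in\cT}\xi_jf(X_j)\Big|\Big\}.
\]
The seminorm $\|\cdot\|_\lambda$ comes from an inner product, and each point evaluation has dual norm at most $\sqrt D$. Since $\ell_\alpha$ is $1$-Lipschitz, symmetrization and contraction \citep{blm} give $\bE Z\le\rho\sqrt D(4\sqrt n+\sqrt m)$. Each of the $N$ independent inputs changes $Z$ by at most $2\rho\sqrt D$. So $Z\le7\rho\sqrt{DN\log(e/\delta)}$ with probability at least $1-\delta$.

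Let $\mathcal J$ be either objective in \eqref{eq:primal}. On this event, every $f$ with $\|f\|_\lambda=\rho$ satisfies
\[
\mathcal J(g^\star+f)-\mathcal J(g^\star)\ge\frac b4\rho^2-\sqrt{\lambda b}\,\|g^\star_\psi\|_\psi\,\rho-\frac\tau2-\frac{7\rho\sqrt{DN\log(e/\delta)}}{n+1}.
\]
Since $N/n^2=(1+m/n)/n$, the right side is positive when the constant in $\rho$ is large enough. By convexity, every minimizer lies within $\rho$ of $g^\star$.

The bound on the cutoffs follows from
\[
(q_j-g^\star(X_j))^2\le2(\hat g^+-g^\star)(X_j)^2+2(\hat g^--g^\star)(X_j)^2+2\tau^2.
\]
Lastly, $\Gamma$ is the operator norm of the empirical second-moment operator of the evaluation functionals. For i.i.d.\ test covariates from the calibration law, the mean of this operator has norm at most $1$. Its expected Hilbert--Schmidt distance from the mean is at most $D/\sqrt m$. Hence $\bE\Gamma\le1+D/\sqrt m$. \qed

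\end{document}
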